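# The Price of Reducing Weighted Matching to Unweighted Matching, Edge by Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crouch and Stubbs reduced weighted matching in hypergraphs of rank $p$ to nonadaptive instances of unweighted matching, losing a factor $p(1+\epsilon)$ in the approximation ratio. We ask how small the loss can be if each input edge may be replaced by an arbitrary gadget. We consider reductions which make $n^{o(1)}$ nonadaptive queries of rank $p$, translate each edge separately into $n^{o(1)}$ edges, and build their output from arbitrary approximate answers. The optimal loss of such a reduction is $\ln p\pm O(\log\log p)$, and nested weight classes attain it. In non-bipartite graphs every such reduction has loss at least $9/8$, whereas loss $1+\epsilon$ is known for bipartite graphs.

**Keywords and phrases** Weighted Matching, Hypergraph Matching, Nonadaptive Reductions, Streaming Algorithms, Lower Bounds

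## 1 Introduction

A reduction from weighted to unweighted matching is most useful when it handles one edge at a time, since it can then run on a stream, on a sliding window, or on edges scattered among machines. Crouch and Stubbs [6] gave a reduction of this kind, which finds a large matching above each weight threshold and merges the results. It multiplies the approximation ratio by $2(1+\epsilon)$ in graphs, and by $p(1+\epsilon)$ when edges have up to $p$ vertices. Bernstein, Dudeja and Langley [4] replaced each edge by a gadget, lowering the loss to $1+\epsilon$ in bipartite graphs and $3/2+\epsilon$ in general graphs. Dudeja and Grilnberger [7] extended the bipartite result to the intersection of two matroids.

We ask whether good enough gadgets can always remove the loss, and if not, what the least loss is. For hypergraph matching the answer is $(1+o(1))\ln p$. The threshold queries of [6] achieve this with a different merge, and no choice of gadgets does asymptotically better. We also show that a constant loss is unavoidable in non-bipartite graphs.

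The lower bounds are our contribution. The earlier ones known to us concern queries which select edges by weight: greedy matchings on such substreams [6, §5], and the width of weight intervals [3, Appendices B and C]. Ours allow gadgets to depend arbitrarily on vertex names, weights and shared randomness. Bernstein and Chen [2] name a nearly lossless reduction for general graphs, valid at every ratio, as the ideal for dynamic matching. Our bound shows that such a reduction must leave the nonadaptive edge-by-edge model. The upper bound combines known ideas: shifted weight classes [8, 10], and the splitting into $O(\log p)$ residue classes of Feldman and Haba [9].

The model and the theorems are in §2, and the upper bound is in §3. We prove the hypergraph lower bound in §4 and the graph lower bound in §5. Some open questions appear in §6.

## 2 Definitions and Results

### 2.1 Local Reductions

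A *$p$-hypergraph* has nonempty edges of size at most $p$. We write $\nu(G)$ for the largest size of a matching in $G$, and $\mathrm{opt}(G)$ for the largest weight. Inputs have $n$ vertices and weights in $[1,n^{O(1)}]$.

A *gadget* $Q$ of width $\Lambda$ assigns to every possible weighted edge a list of at most $\Lambda$ unweighted edges, called its *copies*. It may also specify any number of fixed *background* edges. Copies and background edges have size at most $p$. Their elements, called *nodes*, come from an arbitrary finite set. The query $Q(G)$ consists of the background and all copies of edges of $G$.

A *local reduction* has a budget $\Lambda=n^{o(1)}$ and works in three steps.

1. A random seed, independent of $G$, determines at most $\Lambda$ gadgets of width $\Lambda$.
2. For each gadget $Q$, the reduction receives a matching of $Q(G)$ of size at least $\nu(Q(G))/\alpha$. Each copy in it is labelled with the weighted edge it came from.
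3. From the seed and the answers, with unlimited computation, the reduction outputs a matching. Edges outside $G$ are worth nothing.

The reduction may know $\alpha$. It has *ratio $r$ at $\alpha$* if for every $G$ the output weight, under the worst valid answers and in expectation over the seed, is at least $\mathrm{opt}(G)/r$. As in [6, §2.1], it has *loss $\ell$* if it has ratio $\ell\alpha$ at every $\alpha\ge1$. The reductions of [4] and [6] are local.

### 2.2 Main Result

▶ **Theorem 1.** *There is an absolute constant $c_0$ such that, for all sufficiently large $p$ and all $\alpha>1$, every local reduction for $p$-hypergraph matching has ratio at least*
$$(\sqrt\alpha-1)^2\,(\ln p-c_0\ln\ln p)$$
*at $\alpha$. This holds even for $p$-partite inputs with known parts and weights in $\{1,\dots,p\}$.*

▶ **Theorem 2.** *For $p\ge3$ there is a deterministic local reduction for $p$-hypergraph matching with loss $\ln p+\ln\ln p+O(1)$. It makes $O(\log p\log n)$ queries, each consisting of the edges above a weight threshold.*

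Together these give:

▶ **Corollary 3.** *The optimal loss of a local reduction for $p$-hypergraph matching is $\ln p\pm O(\log\log p)$. Whenever $\alpha=\alpha(p)\to\infty$, the optimal ratio at $\alpha$ is $(1+o(1))\,\alpha\ln p$.*

For example, greedy matching has $\alpha=p$. A local reduction which uses only this guarantee has ratio at least $(1-o(1))p\ln p$, although a direct streaming algorithm has ratio below $4p$ [5].

### 2.3 Graphs

Call a gadget *separating* if vertex-disjoint edges always have node-disjoint copies. The gadgets of [4] and [6] are separating.

▶ **Theorem 4.** *On general graphs with weights in $\{1,2\}$, every local reduction has ratio at least $(9\alpha-10)/8$ at each $\alpha>2$. Its loss is therefore at least $9/8$. If its gadgets are separating, its ratio is at least $(9\alpha-1)/8$ at each $\alpha>1$.*

The first bound exceeds $\alpha$ when $\alpha>10$, and the second exceeds it for every $\alpha>1$.

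## 3 Algorithm

We begin with Theorem 2. Let $\epsilon=1/\ln p$ and $\gamma=1+\epsilon$, and let $k$ be least with $\gamma^k\ge1+p/\epsilon$. For $i\ge0$, query $E_i=\{e: w(e)\ge\gamma^i\}$ and call the answer $C_i$. For $i<0$ put $C_i=C_0$.

For each residue $r$ modulo $k$, build a matching $T_r$ greedily from the sets $C_i$ with $i\equiv r$, in descending order of $i$. Only finitely many of these steps can add an edge. Output the heaviest $T_r$.

**Proof of Theorem 2.** An edge of weight $w$ satisfies $\sum_{i:\gamma^i\le w}\gamma^i\ge w/\epsilon$. Comparing each $C_i$ with the edges of weight at least $\gamma^i$ in an optimal matching gives
$$\sum_{i\in\mathbb Z}\gamma^i|C_i|\ge\frac{\mathrm{opt}(G)}{\alpha\epsilon}.$$

An edge of $C_i$ is either accepted at level $i$ or meets an edge accepted at a higher level. An edge accepted at level $i$ weighs at least $\gamma^i$, and it meets at most $p$ edges at each lower level. Hence
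$$\sum_{i\equiv r}\gamma^i|C_i|\le\Big(1+\frac p{\gamma^k-1}\Big)w(T_r)\le(1+\epsilon)\,w(T_r).$$
The loss is at most $(1+\epsilon)\epsilon k$. Since $\epsilon k\le\epsilon+(1+\epsilon)\ln(1+p/\epsilon)$, this is at most $\ln p+\ln\ln p+O(1)$. ◀

## 4 Lower Bounds for Hypergraph Matching

In this section and the next, $n\to\infty$. Implicit constants may depend on the fixed parameters, such as $p$ and $\alpha$, but not on the gadget. We may assume $\Lambda\ge\log n$. "With high probability" means with probability $1-n^{-\Omega(1)}$, which survives a union bound over $n^{o(1)}$ events.

### 4.1 Hiding Random Edges

Both lower bounds use an input $G=H\cup M$, where $M$ is valuable but the queries can be answered almost entirely from $H$.

▶ **Lemma 5.** *Let $H$ be a random hypergraph on $O(n)$ vertices. Let $M$ be a list of $m$ random edges on these vertices, independent of each other and of $H$, each equal to any given edge with probability $O(n^{-2})$. Assume that $n^{\Omega(1)}\le m=O(n)$ and that all weights are $O(1)$. Suppose that for a constant $\alpha'<\alpha$, every gadget of width $\Lambda$ satisfies*
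$$\nu(Q(H\cup M))\le\alpha'\,\nu(Q(H))+O(m/\Lambda^2)\tag{1}$$
*with probability $1-o(1/\Lambda)$. Then for every seed, with probability $1-o(1)$, there are valid answers for which the output weighs at most $\mathrm{opt}(H)+o(m)$.*

**Proof.** With probability $1-o(1)$, (1) holds for all queries. Any query with $\nu(Q(H))<\nu(Q(G))/\alpha$ then has $\nu(Q(G))=O(m/\Lambda^2)$. Take a maximum matching of each such query, and let $M'$ be the set of edges of $M$ which these use. Then $|M'|=O(m/\Lambda)$, and a canonical maximum matching of $Q(H\cup M')$ is a valid answer to every query.

Given $H$ and the seed, the output is now one of $n^{O(m/\Lambda)}$ matchings, one for each possible $M'$. For constant $\xi>0$, a fixed matching contains $\xi m$ entries of $M$ with probability at most $2^m\,O(1/n)^{\xi m}$. A union bound completes the proof. ◀

### 4.2 The Construction

Let $\epsilon=1/\ln p$. Theorem 1 is trivial if $(\sqrt\alpha-1)^2\le2\epsilon^2$. Otherwise put
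$$\lambda=\max\{2\epsilon^2,\ (1-\epsilon)(\sqrt\alpha-1)^2\},$$
so that $(1+\sqrt\lambda)^2<\alpha$.

Start from $\lceil1/\epsilon\rceil$ and iterate $t\mapsto t^+=\lceil(1+\epsilon)t\rceil$. The *weights* are the terms not exceeding $\epsilon^3p$. They satisfy $1+\epsilon\le t^+/t\le1+2\epsilon$.

Take disjoint sets $V_1,\dots,V_{p-1}$, and a further set $V_p^t$ for each weight $t$, all of size $n$. The edges in
$$\Omega_t=V_1\times\dots\times V_{p-1}\times V_p^t$$
have weight $t$. Let $\kappa=\lfloor\delta n\rfloor$ for a small constant $\delta>0$.

- For each $i<p$, draw a list $K_i$ of $\kappa$ independent uniform vertices of $V_i$. The vertices drawn form the *core*.
- For each $t$, $H$ contains every edge of $\Omega_t$ with at least $t$ core vertices.
- For each $t$, $M$ contains a list $M_t$ of $m_t$ independent uniform edges of $\Omega_t$, where
$$m_t=\Big\lfloor\lambda\kappa(p-2t)\Big(\frac1t-\frac1{t^+}\Big)\Big\rfloor.\tag{2}$$

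Since $\lambda\ge2\epsilon^2$ and $t\le\epsilon^3p$, we have $m_t\ge\kappa$ for large $p$. We choose $\delta$ so that $m=\sum_t m_t\le\epsilon n/p$.

▶ **Lemma 6.** *For every constant $\alpha'>(1+\sqrt\lambda)^2$, every gadget of width $\Lambda$ satisfies (1) with probability $1-o(1/\Lambda)$.*

**Proof of Theorem 1.** An edge of $H$ weighs at most its number of core vertices, so $\mathrm{opt}(H)\le p\kappa$. An entry of $M$ meets another with probability at most $pm/n\le\epsilon$. Using $1-t/t^+\ge\ln(t^+/t)/(1+2\epsilon)$ and telescoping,
$$\mathbb E\,\mathrm{opt}(G)\ge(1-\epsilon)\sum_t t\,m_t\ge\frac{(1-\epsilon)^2}{1+2\epsilon}\,\lambda p\kappa\ln\frac{\epsilon^4p}{2}-O(1).$$
The output always weighs $O(n)$. So by Lemmas 5 and 6, its expected weight under the worst answers is at most $p\kappa+o(n)$. Dividing gives the theorem. ◀

The idea behind Lemma 6 is to exchange copies of edges of $M$ for copies of edges of $H$. A copy has only $p$ nodes, so it can tie about one node to each endpoint. An edge of $H$ needs just $t\ll p$ endpoints in the core, and we may choose which ones. The exchange therefore fails only when the nodes tied to the core are almost used up, and by then we have a large matching. Most of the work lies in making sense of "tied" for an arbitrary gadget.

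### 4.3 Slots

We first limit the number of nodes. Let $Z$ be a maximum matching of $Q(G)$. If $|Z|\ge\alpha'\Lambda m/(\alpha'-1)$, deleting the copies of edges of $M$ proves (1).

Otherwise $|Z|=O(\Lambda n)$. Map the nodes at random into a set of size $n\Lambda^6$. In expectation, $O(n/\Lambda^4)$ edges of $Z$ collide with another. By averaging and Markov's inequality, there is one fixed map such that, with probability $1-O(\Lambda^{-2})$ over $G$, either the first case holds or at most $n/\Lambda^2$ edges collide. Edges with disjoint images are disjoint. It thus suffices to prove that (1) holds with high probability for gadgets with at most $n\Lambda^6$ nodes.

Set
$$R=n^{1/(10p^2)},\qquad\theta=R^{-1/(8p)},\qquad\eta=\Lambda^{-p-4},\qquad\Delta=n/\Lambda^3.$$
Note that $\theta=n^{-\Omega(1)}$, while every fixed power of $\Lambda$ is $n^{o(1)}$.

A *type* is a pair $\tau=(t,j)$, where $t$ is a weight and $j\le\Lambda$. Until §4.6 we fix a type. For $e\in\Omega_t$, let $c(e)$ be its $j$th copy, or $\emptyset$ if there is none. Probabilities over $e$ are uniform on $\Omega_t$. For a vertex $v\in V_1\cup\dots\cup V_{p-1}$ and a node set $\sigma$, let
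$$d(v,\sigma)=\Pr[v\in e,\ \sigma\subseteq c(e)].$$

For $i<p$, choose $\sigma_i(e)$ to be a set $\sigma\subseteq c(e)$ maximizing $R^{|\sigma|}d(e_i,\sigma)$. This is the usual way of passing to a spread family (see [1]). The pairs $s_i(e)=(e_i,\sigma_i(e))$ are the *slots*. As $d(v,\emptyset)=1/n$, maximality gives
$$d(s_i(e))\ge\frac{R^{-p}}n,\qquad d\big(e_i,\sigma_i(e)\cup\{x\}\big)\le\frac{d(s_i(e))}R\quad\text{for }x\in c(e)\setminus\sigma_i(e).\tag{3}$$
Also $\sum_\sigma d(v,\sigma)\le2^p/n$. Each vertex therefore has at most $(2R)^p$ slots, and the sum of $d$ over all slots is at most $p2^p$. We extend functions on slots to sets of slots by summation.

Call $e$ *tangled* if the sets $\sigma_1(e),\dots,\sigma_{p-1}(e)$ are not pairwise disjoint.

▶ **Lemma 7.** *With high probability, every set of tangled edges of $M_t$ with pairwise disjoint copies has size at most $n^{3/4}$.*

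**Proof.** Let the *cloud* of $v$ be $\{x:d(v,\{x\})\ge R^{-p}/n\}$. It has at most $pR^p$ nodes, and it contains $\sigma$ for every slot $(v,\sigma)$. Only $O(R^p\sqrt n)$ nodes lie in more than $\sqrt n$ clouds, and each is in at most one of the disjoint copies. A random edge has two vertices whose clouds share some other node with probability $O(R^p/\sqrt n)$. Markov's inequality finishes the proof. ◀

### 4.4 Simple Sets

We need to describe the used-up slots with few bits. For $S\subseteq[p-1]$, let $\mathrm{rest}_S(e)=c(e)\setminus\bigcup_{l\in S}\sigma_l(e)$. A *test* is a function on slots of the form
$$F(s)=\Pr\big[s_i(e)=s,\ \ c(e)\ne\emptyset,\ \ \mathrm{rest}_S(e)\subseteq X,\ \ s_l(e)\in B\text{ for all }l\in S\setminus\{i\}\big],$$
where $i\in S$, $X$ is any node set, and $B$ is any slot set. Clearly $0\le F\le d$. The next proof adapts a sampling argument of Katz and Trevisan [11] for locally decodable codes.

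▶ **Lemma 8.** *There is a family $\mathcal F$ of at most $2^{\theta^3n}$ functions $0\le\tilde F\le d$ such that every test is within $\ell_1$ distance $\theta$ of one of them.*

**Proof.** Fix a test $F$. Independently keep each node with probability $\theta^4=R^{-1/(2p)}$ and each vertex with probability $R^{-p-1}$. Let $I_e$ indicate that all nodes of $\mathrm{rest}_S(e)$ and all vertices $e_l$ with $l\in S\setminus\{i\}$ are kept. Define
$$\hat F(s)=n^{-p}\sum_e I_e/\mathbb E I_e,$$
summing over the edges counted by $F(s)$. Its mean is $F(s)$.

Two terms are independent unless they require a common item. In that case their covariance is at most the reciprocal of the probability that all common items are kept. By (3):

- Pairs with a common required vertex have measure at most $d(s)\,p/n^2\le pR^p d(s)^2/n$. Their covariance is at most $R^{p(p+1)+1/2}$.
- Pairs with only required nodes in common have measure at most $p\,d(s)^2/R$. Their covariance is at most $R^{1/2}$.

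Thus $\operatorname{Var}\hat F(s)\le2pR^{-1/2}d(s)^2$, and $\mathbb E\|\hat F-F\|_1=O(R^{-1/4})=o(\theta)$.

Some outcome therefore has error at most $\theta$ and keeps $O(\theta^4n\Lambda^6)$ nodes and $O(nR^{-p-1})$ vertices. The function $\hat F$ is determined by $S$, $i$, the kept nodes in $X$, the kept vertices, and their slots in $B$. These take $O(\theta^4n\Lambda^6\log n+n/R)=o(\theta^3n)$ bits. Take $\tilde F=\min(\hat F,d)$. ◀

A *level set* is a set $\{s:\tilde F(s)>y\,d(s)\}$ with $\tilde F\in\mathcal F$ and $0\le y<1$. A *simple set* is a union of at most $p2^p/\theta$ level sets. Each $\tilde F$ has at most $n^2$ level sets, so there are $\exp(O(\theta^2n))$ simple sets. They depend on neither the core nor $M$.

A slot set $W$ *blocks* $e$ if fewer than $t$ of the slots of $e$ lie outside $W$. We write $\mathrm{bl}(Y,W)$ for the number of blocked edges in a list $Y$.

For node sets $X$ and $D$, we use two more terms.

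- $\mathrm{Free}(D)$ is the set of slots $(v,\sigma)$ with $v$ in the core, $|\sigma|\le1$ and $\sigma\cap D=\emptyset$.
- An *$(X,D)$-substitute* is an edge $e\in H\cap\Omega_t$ such that $c(e)\ne\emptyset$ and $c(e)\setminus X$ consists of at most $t$ nodes, none in $D$.

The following comparison is in the spirit of the dense model theorem [12].

▶ **Lemma 9.** *For every core and every node set $D$, there is a simple set $W(D)$ with $d(W(D)\cap\mathrm{Free}(D))=O(\eta)$ such that, for all $X$,*
$$\Pr[\emptyset\ne c(e)\subseteq X,\ W(D)\text{ does not block }e]\le\Lambda^{O(1)}\big(\Pr[e\text{ is an }(X,D)\text{-substitute}]+\theta\big).$$

**Proof.** Start with $W=\emptyset$. While some level set $T$ has
$$d(T\setminus W)>\theta+d(T\cap\mathrm{Free}(D))/\eta,$$
add $T$ to $W$. Each step increases $d(W)$ by more than $\theta$, and at most an $\eta$ fraction of the increase comes from free slots. So the final $W$ is simple and satisfies the first claim.

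Integrating the stopping condition over $y$ gives $\tilde F(W^c)\le\theta+\tilde F(\mathrm{Free}(D))/\eta$ for all $\tilde F\in\mathcal F$. By Lemma 8, every test satisfies
$$F(W^c)\le\big(F(\mathrm{Free}(D))+3\theta\big)/\eta.\tag{4}$$

An edge counted on the left of the lemma has, for some $S$ of size $t$, both $\mathrm{rest}_S(e)\subseteq X$ and $s_i(e)\notin W$ for all $i\in S$. Fix $S$. Apply (4) once for each $i\in S$, changing the condition $s_i(e)\notin W$ to $s_i(e)\in\mathrm{Free}(D)$. An edge meeting the resulting conditions is an $(X,D)$-substitute. The probability for this $S$ is therefore at most
$$\eta^{-t}\big(\Pr[e\text{ is an }(X,D)\text{-substitute}]+3t\theta\big).$$
Sum over $S$. ◀

### 4.5 Replacing Copies

Choosing substitutes greedily could waste a factor $p$, since one substitute may take nodes from $p$ old copies. A counting argument avoids this. We write $c(Y)$ for the union of the copies of the edges in $Y$.

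▶ **Lemma 10.** *Fix $0<\zeta<1$. With high probability the following holds for every $Y\subseteq M_t$ whose copies are nonempty and pairwise disjoint, and every $D\supseteq X=c(Y)$. There is a list $Y'$ of $(X,D)$-substitutes with pairwise disjoint copies such that*
$$|Y'|+\mathrm{bl}\big(Y,W(D\cup c(Y'))\big)\ge(1-\zeta)|Y|-2\Delta.$$

**Proof.** Let $b=|Y|$. We may assume $b\ge\Delta$. We first show that many sequences resemble $Y$.

Consider any sequence $f\in\Omega_t^b$ with nonempty, pairwise disjoint copies. By Hoeffding's inequality and a union bound, some list of $\lceil\theta n\rceil$ of its entries estimates $\mathrm{bl}(f,W)/b$ to within $\theta^{1/3}$ for every simple $W$. Fix one such list. Together with $c(f)$, it forms the *signature* of $f$.

Since $b\ge n/\Lambda^3$ and there are at most $n\Lambda^6$ nodes, there are $\Lambda^{O(b)}$ signatures. Also $\binom{m_t}b=\Lambda^{O(b)}$. Call a signature *rare* if its sequences have total measure below $\Lambda^{-Cb}$ in $\Omega_t^b$. For a large constant $C$, the list $M_t$ has a subsequence of length $b$ with a rare signature with probability at most $\Lambda^{-b}$. With high probability this happens for no $b\ge\Delta$, and we assume so.

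A *$(k,l)$-state* is a sequence $(h_1,\dots,h_k;f_1,\dots,f_l)$ of edges of $\Omega_t$, with nonempty and pairwise disjoint copies, such that:

- each $h_i$ is an $(X,D)$-substitute;
- $c(f)\subseteq X$;
- $\mathrm{bl}(f,W)\le\mathrm{bl}(Y,W)+\Delta$ for every simple $W$.

Permuting or deleting entries of $f$ leaves a state. For $k+l\le b$, let $\pi(k,l)$ be the measure of the $(k,l)$-states in $\Omega_t^{k+l}$. Every sequence with the signature of $Y$ is a $(0,b)$-state, because $2\theta^{1/3}b\le\Delta$. Hence
$$\pi(0,b)\ge\Lambda^{-Cb}.\tag{5}$$

Call a state *final* if $W(D\cup c(h))$ blocks all but at most $\Delta$ entries of $f$. A final state with $k+l\ge(1-\zeta)b$ proves the lemma, with $Y'=h$. Suppose there is none.

Let $k+l\ge(1-\zeta)b$. If $l=0$, every state would be final, so $\pi(k,0)=0$. If $l\ge1$, then by symmetry $f_l$ is unblocked in at least a $\Delta/b$ fraction of the $(k,l)$-states.

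Fix all entries other than $f_l$; they form a $(k,l-1)$-state. Let $X'$ be the part of $X$ which their copies do not cover. Any valid $f_l$ has $\emptyset\ne c(f_l)\subseteq X'$. Any $(X',D\cup c(h))$-substitute can be appended to $h$ to give a $(k+1,l-1)$-state, since $D\supseteq X$. Applying Lemma 9 and summing over the fixed entries gives
$$\pi(k,l)\le\Gamma\big(\pi(k+1,l-1)+\theta\,\pi(k,l-1)\big),\qquad 1\le\Gamma=\Lambda^{O(1)}.$$

Expand this recurrence from $(0,b)$, stopping when $l=0$ or $k+l<(1-\zeta)b$. There are at most $2^b$ branches, and each nonzero branch collects at least $\zeta b$ factors of $\theta$. Thus $\pi(0,b)\le(2\Gamma)^b\theta^{\zeta b}=n^{-\Omega(b)}$, contradicting (5). ◀

### 4.6 The Charging Argument

It remains to charge the blocked edges to the substitutes.

**Proof of Lemma 6.** *Packings.* Fix a weight $t$ and a tuple $\mathbf W=(W_j)_{j\le\Lambda}$, where $W_j$ is simple for type $(t,j)$. Let $P$ be a list of edges of $\Omega_t$. A triple (entry of $P$, $j$, $i$) names the $i$th slot of that entry for type $(t,j)$.

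A *packing* is a set of triples such that each named slot $(v,\sigma)$ lies in its $W_j$ and has $|\sigma|\le1$, and no node occurs for two triples. Its value is $\sum(2-|\sigma|)$. Let $\Psi(P)$ be the largest value of a packing. Changing one entry of $P$ changes $\Psi(P)$ by at most $2p\Lambda$.

Form a *probe* $P$ by permuting each $K_i$ independently at random, reading off $\kappa$ tuples, and appending to each an independent uniform vertex of $V_p^t$. Let
$$\bar\Psi=\mathbb E[\Psi(P)\mid K_1,\dots,K_{p-1}].$$

Unconditionally, $P$ consists of $\kappa$ independent uniform edges. Restricting an optimal packing of $M_t$ to $\kappa\le m_t$ random entries shows that $\mathbb E\Psi(M_t)\le(m_t/\kappa)\,\mathbb E\bar\Psi$. By McDiarmid's inequality, each of $\Psi(M_t)$ and $\bar\Psi$ deviates from its mean by more than $\Delta$ with probability $\exp(-n^{1-o(1)})$. There are only $\exp(O(\Lambda\theta^2n))$ tuples. So with high probability, for all $t$ and $\mathbf W$,
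$$\Psi(M_t)\le(m_t/\kappa)\,\bar\Psi+O(\Delta).\tag{6}$$
We assume this, and the conclusions of Lemmas 7 and 10 for all types. We also assume that no vertex is drawn into the core more than $\Lambda$ times, which fails with probability at most $pn/\Lambda!$.

*Thinning.* Let $Z$ be a maximum matching of $Q(G)$. Let $Z_0$ be its part from the background and from $H$. For each type $\tau$, let $Z_\tau$ be the set of edges of $M$ whose copy of type $\tau$ is in $Z\setminus Z_0$.

For each $t$ and $\mathbf W$, fix an optimal packing of every possible probe. Let $y(x)$ be the probability, given the core lists, that node $x$ occurs in this packing. Then $\sum_x y(x)\le\bar\Psi$.

Let $\beta=1/(1+\sqrt\lambda)$. Retain each edge of $Z$ independently with probability $\beta$, obtaining $Z'$, $Z'_0$ and $Z'_\tau$. Let $U$ be the set of nodes covered by $Z'$. By Hoeffding's inequality and the same union bound, some outcome satisfies
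$$|Z'|\ge\beta|Z|-\Delta,\qquad\mathrm{bl}(Z'_\tau,W)\le\beta\,\mathrm{bl}(Z_\tau,W)+\Delta,\qquad\sum_{x\in U}y(x)\le\beta\bar\Psi+\Delta\tag{7}$$
for all types, simple sets and tuples.

*Replacing.* Start with $D=U$ and process the types in nondecreasing order of weight. For type $\tau$, apply Lemma 10 to $Y=Z'_\tau$, add $c(Y')$ to $D$, and record $W_\tau=W(D)$ for the enlarged $D$.

The new copies use only nodes of the copies they replace and nodes which were outside $D$. Together with $Z'_0$, they therefore form a matching $A$ of $Q(H)$. By Lemma 10 and (7),
$$(1-\zeta)\beta|Z|\le|A|+\beta\sum_\tau\mathrm{bl}(Z_\tau,W_\tau)+O(\Lambda\Delta).\tag{8}$$

*Charging.* Let $a_t$ be the number of substitutes of weight $t$, over all types. Fix $t$, and let $\mathbf W$ consist of the sets recorded for weight $t$.

Every slot of a probe is at a core vertex. So each slot in a packing of the probe is of one of three kinds.

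1. It was free when its $W_\tau$ was recorded. Given the core lists, each probe edge has density $O(\Lambda^p)$ relative to the uniform distribution. By Lemma 9, these slots contribute $O(\kappa\Lambda^{p+1}\eta)=O(\Delta)$ to $\bar\Psi$.
2. Its single node lies in $U$. By (7), these contribute at most $\beta\bar\Psi+\Delta$.
3. Its single node was added to $D$ by a substitute of weight at most $t$. There are at most $\sum_{t'\le t}t'a_{t'}$ such nodes, and each occurs at most once.

Therefore
$$(1-\beta)\bar\Psi\le\sum_{t'\le t}t'a_{t'}+O(\Delta).\tag{9}$$

Now let $e\in Z_{(t,j)}$ be blocked and not tangled. Its copy has at most $p$ nodes, so $\sum_{i<p}(2-|\sigma_i(e)|)\ge p-2$. Discard its at most $t-1$ slots outside $W_{(t,j)}$, and its slots with $|\sigma_i(e)|\ge2$. This leaves value at least $p-2t$. Since $Z$ is a matching, the remaining slots of all these edges form a packing of $M_t$. By Lemma 7, (6), (9) and (2),
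$$\sum_j\mathrm{bl}(Z_{(t,j)},W_{(t,j)})\le\frac{\Psi(M_t)}{p-2t}+O(\Delta)\le\frac\lambda{1-\beta}\Big(\frac1t-\frac1{t^+}\Big)\sum_{t'\le t}t'a_{t'}+O(\Delta).$$

Summing over $t$, the differences telescope, and the total is at most $\lambda|A|/(1-\beta)+O(\Delta)$. Substituting into (8),
$$(1-\zeta)|Z|\le\Big(\frac1\beta+\frac\lambda{1-\beta}\Big)|A|+O(\Lambda\Delta)=(1+\sqrt\lambda)^2|A|+O(n/\Lambda^2).$$
For small enough $\zeta$ this gives (1). ◀

## 5 Lower Bounds for Graph Matching

We now prove Theorem 4. Threshold queries overvalue a path with weights $1,2,1$, while the gadget of [4] overvalues a triangle. We show that no gadget avoids both errors.

A *unit* consists of three paths with weights $1,2,1$ and one triangle with weights $2,2,2$. Its 15 vertices are drawn independently and uniformly from $[n]$. Let $N=\lfloor n^{1/4}\rfloor$ and fix $\lambda>0$. Let $H$ consist of $N$ independent units. Let $M$ consist of $\lfloor3\lambda N\rfloor$ edges of each weight $1$ and $2$, with independent uniform endpoints. Loops have no copies.

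With high probability all the vertices drawn are distinct, and then
$$\mathrm{opt}(H)=8N,\qquad\mathrm{opt}(G)=(8+9\lambda)N-O(1).\tag{10}$$

Fix a gadget, padding any one-node copy with a private node. Call a node *heavy* if it lies in a copy of a random pair, at either weight, with probability more than $h=N^{-1/2}$. There are at most $4\Lambda\sqrt N$ heavy nodes.

Let $U$ be a node set containing all heavy nodes. For a pair $e$ and $w\in\{1,2\}$, fix a maximum matching $Z_w(e)$ among the copies of $e$ at weight $w$ which avoid $U$. Let $X_w(e)$ be its node set. Put $g_w=\mathbb E|Z_w(e)|$ and $g(U)=g_1+g_2$.

▶ **Lemma 11.** *The copies of a random unit contain a matching which avoids $U$ and has expected size at least $3g(U)-O(\Lambda\sqrt h)$.*

**Proof.** For independent pairs $e,e'$ and any weights, $\mathbb E|X_w(e)\cap X_{w'}(e')|\le2\Lambda h$. We suppress additive errors of $O(\Lambda\sqrt h)$.

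Take a random path $a,u,v,b$ with weights $1,2,1$. Let $q_r$ be the expected number of edges of $Z_2(uv)$ with exactly $r$ ends in $X_1(au)\cup X_1(vb)$. Then $g_2=q_0+q_1+q_2$, and the path yields a matching of expected size at least $2g_1+q_0$.

Draw one more vertex $v'$. The sets $X_2(v'a)$ and $X_2(uv)$ are disjoint up to the suppressed error. By symmetry their intersections with $X_1(au)$ have the same expected size. As $\mathbb E|X_1(au)|=2g_1$, this size is at most $g_1$. The same holds at $v$, so
$$q_1+2q_2\le2g_1.\tag{11}$$

Now take a random triangle of weight-2 edges. For the analysis, join each corner to a new random vertex by a weight-1 edge, and let $X$ be the union of the three resulting sets $X_1$. From the three matchings $Z_2$, keep the edges with exactly one end in $X$. They form a bipartite multigraph with $3q_1$ edges in expectation.

Let $\rho_x=\Pr[x\in X_2(e)]\le h$. A graph of edge density $\rho$ has triangle homomorphism density at most $\rho^{3/2}$. So the expected number of nodes covered by all three matchings is at most $\sum_x\rho_x^{3/2}\le2\Lambda\sqrt h$. Delete these nodes. What remains is bipartite with maximum degree at most two, so it has a matching containing at least half of its edges.

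By (11), the whole unit yields at least
$$3(2g_1+q_0)+\tfrac32q_1\ \ge\ 3g_1+3\big(\tfrac12q_1+q_2\big)+3q_0+\tfrac32q_1=3(g_1+g_2).$$
◀

**Proof of Theorem 4.** Let $A$ start as a maximal matching of the background. Let $U$ always consist of the heavy nodes and the nodes covered by $A$. Reveal the units one at a time. For each, add to $A$ a maximum matching of its copies which avoids the current $U$.

Each step adds at most $12\Lambda$ edges, and $g(U)$ never increases. By Lemma 11 and Azuma's inequality, with high probability the final sets satisfy
$$|A|\ge3Ng(U)-O(\Lambda N^{3/4}).$$

Every edge of $Q(H)$ now meets $U$, and $M$ is independent of $U$. By Hoeffding's inequality, with high probability,
$$\nu(Q(G))\le|U|+3\lambda Ng(U)+O(\Lambda N^{3/4})\le(2+\lambda)|A|+O(\Lambda N^{3/4}).$$
So Lemma 5 applies whenever $\lambda<\alpha-2$. Conditioning on distinct vertices and using (10), the ratio is at least $1+9\lambda/8$. Letting $\lambda\to\alpha-2$ proves the first bound.

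For a separating gadget, the pairs whose copies contain a given node pairwise intersect. There are $O(n)$ of them, so no node is heavy, and we may keep $U=\emptyset$. When the vertices drawn are distinct, different units have disjoint copies. With high probability, and up to errors of $O(\Lambda N^{3/4})$, we get
$$\nu(Q(H))\ge3Ng(\emptyset),\qquad\nu(Q(G))\le\nu(Q(H))+3\lambda Ng(\emptyset).$$
Now Lemma 5 applies whenever $\lambda<\alpha-1$, which proves the second bound. ◀

## 6 Conclusion

For general graphs, the optimal loss of a local reduction lies between $9/8$ and the $3/2$ of [4], and we have not determined it. Our bounds give nothing for exact answers. They also do not cover preprocessing which remembers earlier edges, or answers with further guarantees such as maximality.

Theorem 1 needs a bound on the rank of the queries. For weights in $\{1,\dots,W\}$, give each vertex nodes indexed by $1,\dots,W!$. For an edge of weight $w$, split the indices into $w$ equal blocks, and create one copy per block, using that block at every endpoint. In any matching of copies, those using a given index come from a matching of $G$, whose average weight over all indices equals the number of copies. This reduction has no loss, but its queries have rank up to $p\cdot W!$. It would be interesting to know how the optimal loss falls as the permitted rank grows.
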